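Claude

*Autonomous unpublished manuscript*

*Research Article*

# Generalized Systems of Variational Inequalities with Arbitrary Couplings and Projection Methods for $P_0$-Mappings

We consider finite systems of variational inequalities in Hilbert spaces in which each inequality may involve all the unknowns. The defining mapping is assumed to be Lipschitz continuous, a block $P_0$-mapping, and a uniform $P$-mapping in the unknowns other than the first. It need not be monotone in any inner product. We construct an explicit viscosity projection method which converges strongly to a solution whose first component is fixed by a given nonexpansive mapping, whenever such a solution exists. We then show that the two $P$-conditions together are equivalent to stability and convexity properties of the system under all shifts and restrictions. Moreover, if a matrix with positive definite diagonal blocks violates the $P_0$-condition, then arbitrarily small Lipschitz perturbations of its infinite-dimensional amplification defeat every deterministic or randomized method based on evaluations. As an application, we treat networks of inverse-strongly monotone mappings. This extends the convergence theorem of Kumam et al. (2011), which concerns a cycle of three such mappings.

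## 1. Introduction

Systems of variational inequalities describe equilibria of several interacting agents, and projections are the basic tool for computing them. Let $E$ be a nonempty, closed, convex subset of a real Hilbert space $H$, with metric projection $P_E$. We write $F(S)$ for the fixed point set of a mapping $S$. A mapping $A:E\to H$ is *$\alpha$-inverse-strongly monotone*, where $\alpha>0$, if

$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\quad\forall x,y\in E.\tag{1.1}$$

Verma [1] and Ceng et al. [2] studied systems of two coupled inequalities. In 2011, Kumam et al. [3] considered the problem of finding $(x^*,y^*,z^*)\in E^3$ with

$$\begin{aligned}
\langle\lambda Ay^*+x^*-y^*,x-x^*\rangle&\ge0,\\
\langle\mu Bz^*+y^*-z^*,x-y^*\rangle&\ge0,\\
\langle\tau Cx^*+z^*-x^*,x-z^*\rangle&\ge0,\quad\forall x\in E,
\end{aligned}\tag{1.2}$$

where $A,B,C$ are inverse-strongly monotone with constants $\alpha,\beta,\gamma$. For a nonexpansive mapping $S$ and a contraction $f$, they used the scheme

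$$\begin{gathered}
z_n=P_E(x_n-\tau Cx_n),\qquad y_n=P_E(z_n-\mu Bz_n),\\
x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nSP_E(y_n-\lambda Ay_n).
\end{gathered}\tag{1.3}$$

Let $\Upsilon$ be the set of first components of solutions, and suppose that $F(S)\cap\Upsilon\ne\emptyset$. Their Theorem 3.3 states that $x_n\to\bar x=P_{F(S)\cap\Upsilon}f(\bar x)$ when $\lambda\in(0,2\alpha)$, $\mu\in(0,2\beta)$, $\tau\in(0,2\gamma)$, and the control sequences in $[0,1]$ satisfy $\alpha_n+\beta_n+\gamma_n=1$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $0<\liminf\beta_n\le\limsup\beta_n<1$.

Related theorems add further constraints, such as equilibrium problems or countable families of mappings; see [4] and, recently, [5]. The calculus of conically averaged mappings [6, 7] allows one factor of a composition to be expansive. These approaches rely on the cyclic form of the system, which turns it into a fixed point problem for an explicit composition.

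In this paper, we remove the cyclic form as well as the monotonicity assumptions. Let $N\ge2$, let $E_i$ be a nonempty, closed, convex subset of a real Hilbert space $H_i$, and let $F_i:\mathbf E\to H_i$, where $\mathbf E=E_1\times\dots\times E_N$. We seek $\mathbf x=(x_1,\dots,x_N)\in\mathbf E$ such that

$$\langle F_i(\mathbf x),y-x_i\rangle\ge0,\quad\forall y\in E_i,\quad i=1,\dots,N\tag{1.4}$$

(cf. [8]). Again $\Upsilon$ denotes the set of first components of solutions. Put

$$|\mathbf x|=\sum_i\|x_i\|,\qquad[\mathbf x,\mathbf y]_i=\langle F_i(\mathbf x)-F_i(\mathbf y),x_i-y_i\rangle.$$

We use the following conditions, in which $0<m\le L$ and $\mathbf x,\mathbf y$ range over $\mathbf E$.

- **(L)** $\|F_i(\mathbf x)-F_i(\mathbf y)\|\le L|\mathbf x-\mathbf y|$ for all $i$.
- **(P1)** If $\mathbf x\ne\mathbf y$, there is an $i$ with $x_i\ne y_i$ and $[\mathbf x,\mathbf y]_i\ge0$.
- **(P2)** If $x_1=y_1$, then $\max_i[\mathbf x,\mathbf y]_i\ge m|\mathbf x-\mathbf y|^2$.

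Condition (P1) defines a *block $P_0$-mapping*, and (P2) says that the mapping is a *uniform $P$-mapping* in $x_2,\dots,x_N$. These notions are classical [9, 10]. In finite dimensions, $P_0$-problems are treated by regularization, with the subproblems left to other solvers [11]. The explicit projection and best-response methods known to us require more: monotonicity or a generalization of it, possibly after weighting the blocks [10, 12], or a diagonal dominance condition [13].

We prove the following.

1. Under (L), (P1), (P2), and $F(S)\cap\Upsilon\neq\emptyset$, an explicit scheme for (1.4) converges strongly to the same viscosity point as in [3] (Theorem 3.4).
2. Under (L), condition (P2) is equivalent to the stability of the last $N-1$ unknowns. Given (P2), condition (P1) is equivalent to the convexity of $\Upsilon$. Both properties are required for all shifts and restrictions of the problem (Theorem 3.7).
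3. Near the infinite-dimensional amplification of any matrix that has positive definite diagonal blocks and violates (P1), no method based on evaluations solves all uniquely solvable problems (Theorem 3.9).

Section 4 shows that the hypotheses of [3] are a special case and gives a nonmonotone example.

Several ideas are borrowed. Our elimination of unknowns is a nonlinear form of the Schur complement. The use of widely separated step sizes is due to Fisher and Fuller [14] for matrices, and Lemma 3.2 is a nonlinear, constrained counterpart of their theorem. The outer iteration combines the extragradient method [15] with viscosity approximation [16], as in [17]. Theorem 3.7 is in the spirit of the characterization of $P$-matrices in [18]. Theorem 3.9 uses a variant of Kakutani's fixed point free mapping [19] and an adversary argument; related lower bounds in finite dimensions appear in [20, 21].

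## 2. Preliminaries

For $x\in H$ and $z\in E$, we have

$$z=P_Ex\iff\langle x-z,y-z\rangle\le0,\quad\forall y\in E.\tag{2.1}$$

Consequently, $\|P_Ex-P_Ey\|^2\le\langle x-y,P_Ex-P_Ey\rangle$. For nonnegative $a,b,c$ with sum $1$,

$$\|ax+by+cz\|^2\le a\|x\|^2+b\|y\|^2+c\|z\|^2-bc\|y-z\|^2.\tag{2.2}$$

We write $VI(A,E)$ for the set of $u\in E$ with $\langle Au,y-u\rangle\ge0$ for all $y\in E$. It is the fixed point set of $P_E(I-\eta A)$ for every $\eta>0$.

**Lemma 2.1** (see [22, Chapter III] for (i); (ii) follows by expanding the square). *Let $A:E\to H$ be monotone and $M$-Lipschitz.*

(i) *$VI(A,E)=\{u\in E:\langle Ay,y-u\rangle\ge0\ \forall y\in E\}$. In particular, this set is closed and convex.*

(ii) *If $A$ is $m$-strongly monotone, then $P_E(I-mM^{-2}A)$ is a contraction with constant $(1-m^2/M^2)^{1/2}$.*

**Lemma 2.2** (see [15] and the proof of [23, Theorem 3.1]). *Let $A:E\to H$ be monotone and $M$-Lipschitz, and let $0<\sigma<1/M$. For $u\in E$, put $v=P_E(u-\sigma Au)$ and $t=P_E(u-\sigma Av)$. Then*

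$$\|t-p\|^2\le\|u-p\|^2-(1-\sigma^2M^2)\|u-v\|^2,\quad\forall p\in VI(A,E).$$

**Lemma 2.3** (see Xu [24]). *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-b_n)a_n+b_ns_n+c_n$, where $b_n\in[0,1]$, $\sum b_n=\infty$, $\limsup s_n\le0$, $c_n\ge0$, and $\sum c_n<\infty$. Then $a_n\to0$.*

**Lemma 2.4** (see Goebel and Kirk [25]). *Let $S:E\to E$ be nonexpansive. Then $F(S)$ is closed and convex. If $u_n\in E$, $u_n\rightharpoonup u$, and $u_n-Su_n\to0$, then $u\in F(S)$.*

**Lemma 2.5** (see Fiedler and Pták [26]). *If all principal minors of a real square matrix $b$ are positive, then for every $v\ne0$ there is an $i$ with $v_i(bv)_i>0$.*

## 3. Main Results

In this section, we first eliminate the unknowns $x_2,\dots,x_N$ and show how to approximate them by projections. We then prove the convergence theorem and examine the necessity of its hypotheses. Throughout,

$$\kappa=L/m,\qquad\ell=2\kappa,\qquad M=\ell L.$$

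If $\mathbf x$ and $\mathbf y$ both satisfy the $i$th inequality of (1.4), then adding the two inequalities gives

$$[\mathbf x,\mathbf y]_i\le0.\tag{3.1}$$

**Lemma 3.1.** *Assume (L) and (P2). For $1\le k\le N$ and $\mathbf x\in\mathbf E$, there is a unique $\Pi_k\mathbf x\in\mathbf E$ which has the same first $k$ components as $\mathbf x$ and satisfies the inequalities of (1.4) with index $i>k$. Moreover,*

$$|\Pi_k\mathbf x-\Pi_k\mathbf y|\le\ell\sum_{j\le k}\|x_j-y_j\|.\tag{3.2}$$

*For $k\ge2$ and fixed $x_1,\dots,x_{k-1}$, the mapping $\Phi_k:x_k\mapsto F_k(\Pi_k\mathbf x)$ is $m$-strongly monotone and $M$-Lipschitz.*

*Proof.* Suppose that $\mathbf x$ and $\mathbf y$ satisfy the inequalities with index $i>k$. Put $\mathbf z=(x_1,\dots,x_k,y_{k+1},\dots,y_N)$. If $\mathbf z\ne\mathbf x$, then (P2) and (3.1) give an $i>k$ with

$$m|\mathbf x-\mathbf z|^2\le\langle F_i(\mathbf x)-F_i(\mathbf z),x_i-y_i\rangle\le\langle F_i(\mathbf y)-F_i(\mathbf z),x_i-y_i\rangle\le L|\mathbf y-\mathbf z||\mathbf x-\mathbf z|.$$

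Hence $|\mathbf x-\mathbf y|\le(1+\kappa)|\mathbf y-\mathbf z|$. This proves uniqueness and (3.2).

We prove existence by downward induction, starting with $\Pi_N=I$. Suppose that $\Pi_k$ exists and $k\ge2$. If $x_j=y_j$ for $j<k$, then $[\Pi_k\mathbf x,\Pi_k\mathbf y]_i\le0$ for all $i\ne k$. Thus (P2) shows that $\Phi_k$ is $m$-strongly monotone, and (3.2) shows that it is $M$-Lipschitz. By Lemma 2.1(ii), $VI(\Phi_k,E_k)$ consists of one point. Replacing $x_k$ by this point and applying $\Pi_k$ yields $\Pi_{k-1}\mathbf x$. □

Since $\Pi_1\mathbf x$ depends only on $x_1$, we denote it by $\psi(x_1)$. To approximate it, put

$$\eta=\frac1{4\kappa^3L},\qquad\omega=\frac1{320\kappa^5},\qquad\theta_k=\omega^{2(N-k)},$$

and define $R:\mathbf E\to\mathbf E$ by

$$(R\mathbf x)_1=x_1,\qquad(R\mathbf x)_k=(1-\theta_k)x_k+\theta_kP_{E_k}\big(x_k-\eta F_k(\mathbf x)\big),\quad k\ge2.\tag{3.3}$$

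**Lemma 3.2.** *Assume (L) and (P2). Then, for all $\mathbf x\in\mathbf E$ and $n\ge0$,*

$$|R^n\mathbf x-\psi(x_1)|\le\omega^{-N}(1-\omega^{2N})^n|\mathbf x-\psi(x_1)|.\tag{3.4}$$

*Proof.* All indices in this proof lie in $\{2,\dots,N\}$. Put

$$r_k=(\Pi_{k-1}\mathbf x)_k,\qquad e_k=\|x_k-r_k\|,\qquad V(\mathbf x)=\sum_k\omega^ke_k.$$

Since $\Pi_{k-1}\mathbf x=\Pi_k\Pi_{k-1}\mathbf x$, (3.2) gives $|\Pi_k\mathbf x-\Pi_{k-1}\mathbf x|\le\ell e_k$. Therefore,

$$|\mathbf x-\Pi_k\mathbf x|\le\ell\sum_{j>k}e_j,\qquad|\mathbf x-\psi(x_1)|\le\ell\omega^{-N}V(\mathbf x).\tag{3.5}$$

The point $\psi(x_1)$ is fixed by $\Pi_{k-1}$, so (3.2) also gives $e_k\le\ell|\mathbf x-\psi(x_1)|$. Hence

$$V(\mathbf x)\le2\omega^2\ell|\mathbf x-\psi(x_1)|.\tag{3.6}$$

Let $c=1/(8\kappa^4)$ and $p_k=P_{E_k}(x_k-\eta F_k(\mathbf x))$. We have $\eta=m/M^2$. By Lemma 2.1(ii), $P_{E_k}(I-\eta\Phi_k)$ is a $(1-c)$-contraction, and its fixed point is $r_k$. Using (3.5) and $\eta L\ell\le1$, we obtain

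$$\|p_k-r_k\|\le(1-c)e_k+\eta L|\mathbf x-\Pi_k\mathbf x|\le(1-c)e_k+\sum_{j>k}e_j.$$

In particular, $\|p_k-x_k\|\le2\sum_{j\ge k}e_j$. Let $e_k^+$ be the value of $e_k$ at $R\mathbf x$. By (3.2),

$$\begin{aligned}
e_k^+&\le\|(R\mathbf x)_k-r_k\|+\ell\sum_{i<k}\theta_i\|p_i-x_i\|\\
&\le(1-c\theta_k)e_k+\theta_k\sum_{j>k}e_j+2\ell\sum_{i<k}\theta_i\sum_{j\ge i}e_j.
\end{aligned}$$

Multiply by $\omega^k$ and sum over $k$. Since $\omega^k\theta_k=\omega^{2N-k}$ and $\omega\le1/2$, the resulting coefficient of $e_j$ is

$$\omega^j(1-c\theta_j)+\sum_{k<j}\omega^k\theta_k+2\ell\sum_{i\le j}\theta_i\sum_{k>i}\omega^k\le\omega^j\big[1-\theta_j(c-2\omega-8\ell\omega)\big].$$

Now $2\omega+8\ell\omega\le10\ell\omega=c/2$ and $c\theta_j/2\ge\omega^{2N}$. Thus $V(R\mathbf x)\le(1-\omega^{2N})V(\mathbf x)$. Together with (3.5), (3.6), and $2\omega^2\ell^2\le1$, this proves (3.4). □

**Lemma 3.3.** *Assume (L), (P1), and (P2). Then $\Phi=F_1\circ\psi$ is monotone and $M$-Lipschitz, and $\Upsilon=VI(\Phi,E_1)$. In particular, $\Upsilon$ is closed and convex.*

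*Proof.* The Lipschitz bound and the description of $\Upsilon$ follow from Lemma 3.1. For $\epsilon>0$, replace $F_i(\mathbf x)$ by $F_i(\mathbf x)+\epsilon x_i$ for $i\ge2$. The new system is Lipschitz and satisfies (P2). Let $\psi^\epsilon$ be its mapping from Lemma 3.1. The brackets below refer to the original system.

For $\mathbf x=\psi^\epsilon(u)$, $\mathbf y=\psi(u)$, and $i\ge2$, we have

$$[\mathbf x,\mathbf y]_i\le-\epsilon\langle x_i,x_i-y_i\rangle\le-\epsilon\langle y_i,x_i-y_i\rangle\le\epsilon|\mathbf y||\mathbf x-\mathbf y|.$$

By (P2), $|\psi^\epsilon(u)-\psi(u)|\le\epsilon|\psi(u)|/m$.

Next, let $u\ne u'$, $\mathbf x=\psi^\epsilon(u)$, and $\mathbf y=\psi^\epsilon(u')$. For $i\ge2$, we have $[\mathbf x,\mathbf y]_i\le-\epsilon\|x_i-y_i\|^2$. The index provided by (P1) must therefore be $1$, so $[\mathbf x,\mathbf y]_1\ge0$. Letting $\epsilon\to0$ gives $\langle\Phi u-\Phi u',u-u'\rangle\ge0$. The last assertion follows from Lemma 2.1(i). □

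Fix $w_i\in E_i$ for $i\ge2$, and fix positive integers $k_n$ with $k_n/\log n\to\infty$. Define

$$\psi_n(u)=R^{k_n}(u,w_2,\dots,w_N),\quad u\in E_1.$$

We can now state the main theorem.

**Theorem 3.4.** *Let the system (1.4) satisfy (L), (P1), and (P2). Let $S:E_1\to E_1$ be nonexpansive with $\Omega=F(S)\cap\Upsilon\ne\emptyset$, and let $f:E_1\to H_1$ be a contraction. Given $u_1\in E_1$ and $0<\sigma<1/M$, define*

$$\begin{aligned}
v_n&=P_{E_1}\big(u_n-\sigma F_1(\psi_n(u_n))\big),\\
t_n&=P_{E_1}\big(u_n-\sigma F_1(\psi_n(v_n))\big),\\
u_{n+1}&=P_{E_1}\big(\alpha_nf(u_n)+\beta_nu_n+\gamma_nSt_n\big),
\end{aligned}\tag{3.7}$$

*where $\{\alpha_n\},\{\beta_n\},\{\gamma_n\}\subset[0,1]$ satisfy*

(i) $\alpha_n+\beta_n+\gamma_n=1$,

(ii) $\sum_n\alpha_n=\infty$,

(iii) *$\beta_n\gamma_n>0$ for large $n$, and $\alpha_n/(\beta_n\gamma_n)\to0$.*

*Then $\{u_n\}$ converges strongly to the unique point $\bar u=P_\Omega f(\bar u)$, and $\{\psi_n(u_n)\}$ converges strongly to the solution $\psi(\bar u)$ of (1.4). The same holds with $\psi$ in place of $\psi_n$.*

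*Proof.* By Lemmas 2.4 and 3.3, $\Omega$ is closed and convex, so $\bar u$ exists and is unique. Let $\nu<1$ be the contraction constant of $f$. Put $z=f(\bar u)-\bar u$ and $a_n=\|u_n-\bar u\|$. The letter $C$ denotes constants independent of $n$.

The numbers $\epsilon_n=\omega^{-N}(1-\omega^{2N})^{k_n}$ are summable. By (3.2) and (3.4),

$$|\psi_n(u)-\psi(u)|\le C\epsilon_n(1+\|u-\bar u\|),\quad\forall u\in E_1.\tag{3.8}$$

This is the only property of $\psi_n$ that we use.

Let $\hat v_n,\hat t_n,\hat u_{n+1}$ be the points obtained from $u_n$ by one step of (3.7) with $\psi$ in place of $\psi_n$. We have $\|\hat v_n-\bar u\|\le2a_n$. Applying (3.8) first at $u_n$ and then at $v_n$, we get

$$\|v_n-\hat v_n\|\le C\epsilon_n(1+a_n),\qquad\|u_{n+1}-\hat u_{n+1}\|\le\|t_n-\hat t_n\|\le C\epsilon_n(1+a_n).\tag{3.9}$$

First, we show that $\{u_n\}$ is bounded. Write $\hat u_{n+1}=P_{E_1}(\bar u+y_n+\alpha_nz)$, where

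$$y_n=\alpha_n(f(u_n)-f(\bar u))+\beta_n(u_n-\bar u)+\gamma_n(S\hat t_n-\bar u).$$

Lemmas 2.2 and 3.3 give $\|\hat t_n-\bar u\|\le a_n$. Hence

$$\|\hat u_{n+1}-\bar u\|\le(1-(1-\nu)\alpha_n)a_n+\alpha_n\|z\|\le\max\{a_n,\|z\|/(1-\nu)\}.$$

By (3.9), the numbers $b_n=1+\max\{a_n,\|z\|/(1-\nu)\}$ satisfy $b_{n+1}\le(1+C\epsilon_n)b_n$. They are therefore bounded.

Next, put

$$\Theta_n=(1-\sigma^2M^2)\|u_n-\hat v_n\|^2+\|u_n-S\hat t_n\|^2.$$

From (2.2) and Lemma 2.2,

$$\|y_n\|^2\le(1-(1-\nu^2)\alpha_n)a_n^2-\beta_n\gamma_n\Theta_n.$$

Firm nonexpansiveness of $P_{E_1}$ gives $\|\hat u_{n+1}-\bar u\|^2\le\langle y_n+\alpha_nz,\hat u_{n+1}-\bar u\rangle$. Thus

$$\|\hat u_{n+1}-\bar u\|^2\le\|y_n\|^2+2\alpha_n\langle z,\hat u_{n+1}-\bar u\rangle.$$

Combining these estimates with (3.9) and boundedness, we obtain

$$a_{n+1}^2\le(1-(1-\nu^2)\alpha_n)a_n^2+\alpha_ns_n+C\epsilon_n,\tag{3.10}$$

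where $s_n=0$ if $\alpha_n=0$, and otherwise

$$s_n=2\langle z,\hat u_{n+1}-\bar u\rangle-\frac{\beta_n\gamma_n}{\alpha_n}\Theta_n.$$

We claim that $\limsup s_n\le0$. Suppose that $s_n\ge\delta>0$ along a subsequence, which we may take to satisfy $u_n\rightharpoonup p\in E_1$. Along it, $\Theta_n\le C\alpha_n/(\beta_n\gamma_n)\to0$. Since $\|\hat t_n-\hat v_n\|\le\|u_n-\hat v_n\|$ and $\alpha_n\to0$, it follows that

$$u_n-\hat v_n\to0,\qquad u_n-Su_n\to0,\qquad\hat u_{n+1}-u_n\to0.$$

Lemma 2.4 gives $p\in F(S)$. For $y\in E_1$, monotonicity and (2.1) give

$$\langle\Phi y,y-\hat v_n\rangle\ge\langle\Phi\hat v_n,y-\hat v_n\rangle\ge-(M+\sigma^{-1})\|u_n-\hat v_n\|\|y-\hat v_n\|.$$

Passing to the limit and using Lemma 2.1(i), we find that $p\in\Upsilon$. But then $\delta\le2\langle z,p-\bar u\rangle\le0$ by (2.1), a contradiction.

Finally, (3.10) and Lemma 2.3 give $a_n\to0$. By (3.2) and (3.8), $\psi_n(u_n)\to\psi(\bar u)$. □

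The control conditions of [3] imply (i)–(iii). The last projection in (3.7) is redundant if $f(E_1)\subset E_1$. Our constants deteriorate exponentially with $N$, and we make no claim of practical efficiency for large $N$.

Condition (P2) cannot simply be omitted. For $E_1=\mathbb R^2$ and $E_2=\mathbb R$, the mappings $F_1=x_1-(\cos x_2,\sin x_2)$ and $F_2=0$ satisfy (L) and (P1), but $\Upsilon$ is a circle. Approximate solutions can nevertheless be computed without (P2). For this we need the following lemma.

**Lemma 3.5.** *Assume (L), and let $0<\epsilon\le L$. Suppose that, whenever $\mathbf x\ne\mathbf y$ and $x_1=y_1$, there is an $i$ with $x_i\ne y_i$ and $[\mathbf x,\mathbf y]_i\ge\epsilon\|x_i-y_i\|^2$. Then (P2) holds with $m=(\epsilon/2)(3L/\epsilon)^{-2N}$.*

*Proof.* Take such $\mathbf x,\mathbf y$. Arrange the numbers $\|x_i-y_i\|$ as $a_1\ge\dots\ge a_N$, and put $s_k=\sum_{j\ge k}a_j$, with $s_{N+1}=0$. Let $k$ be the first index with $s_{k+1}\le\epsilon a_k/(2L)$. Then $s_j\le(3L/\epsilon)s_{j+1}$ for $j<k$, and $s_k\le(3L/\epsilon)a_k$. Hence $|\mathbf x-\mathbf y|\le(3L/\epsilon)^Na_k$.

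Let $\mathbf z$ agree with $\mathbf y$ in the components corresponding to $a_1,\dots,a_k$, and with $\mathbf x$ elsewhere. The hypothesis, applied to $\mathbf x$ and $\mathbf z$, gives an $i$ with $z_i=y_i$ and $\|x_i-y_i\|\ge a_k$ such that

$$[\mathbf x,\mathbf y]_i\ge\epsilon\|x_i-y_i\|^2-Ls_{k+1}\|x_i-y_i\|\ge\frac\epsilon2a_k^2.\qquad\square$$

**Corollary 3.6.** *Assume (L) and (P1), and let $\mathbf E$ have finite diameter $D$ in the norm $|\cdot|$. For $0<\varepsilon\le1/2$, at most $\varepsilon^{-cN^2}$ evaluations of each $F_i$ and each $P_{E_i}$ suffice to find $\mathbf x\in\mathbf E$ with*

$$\sum_i\big\|x_i-P_{E_i}(x_i-L^{-1}F_i(\mathbf x))\big\|\le(N+3)\varepsilon D.$$

*Here $c$ is an absolute constant.*

*Proof.* Fix $\mathbf w\in\mathbf E$. Replace every $F_i$ by $F_i+\varepsilon L(x_i-w_i)$, and adjoin a new first unknown ranging over $\{0\}$. The new system satisfies (L) with constant $2L$. By Lemma 3.5, it satisfies (P2) with $\kappa=(4/\varepsilon)(6/\varepsilon)^{2N+2}$.

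By Lemma 3.2, at most $\varepsilon^{-cN^2}$ applications of $R$ bring $\mathbf w$ within $\varepsilon D$ of the solution of the new system. The displayed residual is at most $\varepsilon D$ at that solution, and it is $(N+2)$-Lipschitz. □

We turn to necessity. A *modification* of (1.4) is obtained by replacing each $E_i$ by a nonempty, closed, convex subset $C_i$, and each $F_i$ by $F_i+q_i$ with a constant $q_i\in H_i$. Modifications inherit (L), (P1), and (P2).

**Theorem 3.7.** *Assume (L).*

(i) *Condition (P2) holds for some $m>0$ if and only if there is a $c>0$ with the following property. If $x_1=y_1$, and $\mathbf x,\mathbf y$ satisfy the inequalities $2,\dots,N$ of two modifications with the same sets and with shifts $\mathbf q,\mathbf q'$, then $|\mathbf x-\mathbf y|\le c|\mathbf q-\mathbf q'|$.*

(ii) *If (P2) holds, then (P1) holds if and only if $\Upsilon$ is convex for every modification.*

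*Proof.* (i) For such points, $[\mathbf x,\mathbf y]_i\le|\mathbf q-\mathbf q'||\mathbf x-\mathbf y|$ for all $i$. Thus (P2) gives the property with $c=1/m$.

Conversely, put $\epsilon=\min\{L,1/(2c)\}$. If the hypothesis of Lemma 3.5 fails, there are $\mathbf x\ne\mathbf y$ with $x_1=y_1$ and $[\mathbf x,\mathbf y]_i\le\epsilon\|x_i-y_i\|^2$ for all $i$. Let $C_i$ be the segment joining $x_i$ and $y_i$, and put

$$q_i=-F_i(\mathbf x),\qquad q_i'=q_i+\epsilon(x_i-y_i).$$

Then $\mathbf x$ and $\mathbf y$ solve the respective modifications. Hence $|\mathbf x-\mathbf y|\le c\epsilon|\mathbf x-\mathbf y|$, which is impossible. So Lemma 3.5 applies and gives (P2).

(ii) One direction is Lemma 3.3. If (P1) fails, there are $\mathbf x\ne\mathbf y$ with $[\mathbf x,\mathbf y]_i<0$ whenever $x_i\ne y_i$. By (P2), $x_1\ne y_1$. Take the segments $C_i$ as above and $q_i=-(F_i(\mathbf x)+F_i(\mathbf y))/2$. Then

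$$\langle F_i(\mathbf x)+q_i,y_i-x_i\rangle=\langle F_i(\mathbf y)+q_i,x_i-y_i\rangle=-\tfrac12[\mathbf x,\mathbf y]_i,$$

so both points solve this modification.

Its reduced mapping $\Phi$ is continuous by Lemma 3.1, and $\langle\Phi x_1,y_1-x_1\rangle>0$. Hence $\langle\Phi u,x_1-u\rangle<0$ for all $u\in C_1\setminus\{x_1\}$ near $x_1$. Thus $\Upsilon$ contains $x_1$ and $y_1$ but not the segment between them. □

In case (ii), when (P1) fails, the set $\Upsilon$ just constructed is a closed, nonconvex subset of a segment. The projection in the conclusion of Theorem 3.4 is then not single-valued, even for $S=I$. We next show that the obstruction also affects the task of finding any solution.

A *method* for an unknown function is a rule which, at each step, selects a point, receives the value there, and returns an output. It is defined for all possible answers. Its choices may depend arbitrarily on earlier answers and on a random seed; for each fixed function, we assume that they are measurable in the seed. Schemes with several evaluations per iteration are included by repeating the latest output.

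The method *finds* $z$ if its outputs $\xi_n$ satisfy $\langle\xi_n-z,y\rangle\to0$ in probability for every $y$. Almost sure weak convergence is sufficient for this. Let $\mathbb B$ be the closed unit ball of $\ell^2$, and let $e_0,e_1,\dots$ be the standard basis.

**Lemma 3.8.** *No method finds the zero of every $5$-Lipschitz function $h:\mathbb B\to[0,1/8]$ that has exactly one zero.*

*Proof.* Suppose that some method does. All balls below are closed. Call the disjoint balls

$$S_0=B(0,1/8),\qquad S_k=B((e_0+e_k)/2,1/8),\quad k\ge1,$$

*sites*. Starting from $h_0\equiv1/8$, we construct positive functions $h_n$. Each site has a current ball $B(b,r)$, initially the site itself, on which the current function equals $r$.

To *deepen* a site, choose $j\ge1$ and put $b'=b+re_j/2$. On $B(b',r/3)\subset B(b,r)$, subtract

$$5\min\{r/6,\ r/3-\|\xi-b'\|\}$$

from the function. The new current ball is $B(b',r/6)$. The function remains positive and $5$-Lipschitz, and $\langle b',e_0\rangle=\langle b,e_0\rangle$.

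We obtain $h_n$ from $h_{n-1}$ by deepening one site. The balls $B(b+re_j/2,r/3)$, $j\ge1$, are pairwise disjoint. We can therefore choose $j$ so that the method, run on $h_{n-1}$, queries the modified ball during its first $n$ steps with probability at most $2^{-n}$.

Whatever sites are chosen, $h_n$ decreases to a $5$-Lipschitz function $h_\infty$. With a common seed, the first $n$ steps on $h_n$ and on $h_\infty$ coincide outside an event of probability at most $\sum_{i>n}2^{-i}=2^{-n}$.

A point outside the current balls never changes its value again. Hence, if exactly one site is deepened infinitely often, $h_\infty$ has exactly one zero, namely the common point of the current balls of that site. Its $e_0$-coordinate is $0$ for $S_0$ and $1/2$ for every other site.

We now choose the sites in phases $k=1,2,\dots$. In phase $k$, deepen $S_0$ once. Then deepen $S_k$ repeatedly until, for the current $n$, the run on $h_n$ satisfies

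$$\Pr\{\langle\xi_n,e_0\rangle>1/4\}>1/2.$$

Each phase ends. Otherwise, $h_\infty$ would have a unique zero with $e_0$-coordinate $1/2$, and this probability would tend to $1$.

Thus only $S_0$ is deepened infinitely often, and the unique zero of $h_\infty$ has $e_0$-coordinate $0$. However, the run on $h_\infty$ satisfies $\Pr\{\langle\xi_n,e_0\rangle>1/4\}>1/2-2^{-n}$ for infinitely many $n$. This is a contradiction. □

**Theorem 3.9.** *Let $T=(T_{il})$ be a linear operator on a product $K_1\times\dots\times K_N$ of Euclidean spaces. Suppose that $T$ violates (P1) and that $\langle T_{ii}u,u\rangle>0$ for all $i$ and $u\ne0$. Let $T$ act termwise on the spaces $H_i=\ell^2(K_i)$. Then there are nonempty, closed, convex sets $E_i\subset H_i$ and indices $p\ne j$ with $T_{pj}\ne0$ such that the following holds.*

*For every $\varepsilon>0$ and every method that knows $T$ and the sets and evaluates $g$, there is an $\varepsilon$-Lipschitz mapping $g:H_j\to H_p$ for which the system (1.4) with*

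$$F_p(\mathbf x)=(T\mathbf x)_p+g(x_j),\qquad F_i(\mathbf x)=(T\mathbf x)_i,\quad i\ne p,$$

*has exactly one solution, and the method does not find it.*

*Proof.* Choose $\mathbf d\ne0$ such that $\langle(T\mathbf d)_i,d_i\rangle<0$ whenever $d_i\ne0$. On this set of indices, put $b_{il}=\langle T_{il}d_l,d_i\rangle$. The matrix $b$ has a positive diagonal and negative row sums. By Lemma 2.5, one of its principal minors is nonpositive.

Multiply the off-diagonal entries of $b$ by $t$. At $t=0$ all principal minors are positive, so for some $t\in(0,1]$ the resulting matrix $B$ has a singular principal submatrix $B_J$. Take $J$ minimal, and choose $v$ with $B_Jv=0$ and $v_p=1$ for some $p\in J$. Since $B_{pp}>0$, there is a $j\in J\setminus\{p\}$ with $B_{pj}v_j\ne0$. By minimality, $B_{J\setminus\{p\}}$ is invertible.

Let $U_0,\dots,U_N$ be linear isometries of $\ell^2$ with mutually orthogonal ranges. For $i\in J$, put $V_i=\sqrt t\,U_0+\sqrt{1-t}\,U_i$, and define $Z_i:\ell^2\to H_i$ by $Z_i\xi=((V_i\xi)_nd_i)_n$. Then

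$$Z_i^*Z_i=\|d_i\|^2I,\qquad\langle T_{il}Z_l\xi,Z_i\xi'\rangle=B_{il}\langle\xi,\xi'\rangle,\quad i,l\in J.$$

Set $E_p=Z_p(\mathbb B)$, $E_i=Z_i(\ell^2)$ for $i\in J\setminus\{p\}$, and $E_i=\{0\}$ for $i\notin J$.

The mapping $Q\xi=(1-\|\xi\|,\xi_0,\xi_1,\dots)$ is $\sqrt2$-Lipschitz, maps $\mathbb B$ into itself, and has no fixed point. For $h$ as in Lemma 3.8, define

$$\phi_h(\xi)=h(\xi)(\xi-Q\xi),\qquad g(x)=\delta Z_p\phi_h\Big(P_{\mathbb B}\frac{Z_j^*x}{v_j\|d_j\|^2}\Big).$$

Each $\phi_h$ is $11$-Lipschitz. Thus $g$ is $\varepsilon$-Lipschitz for some $\delta>0$ independent of $h$.

Write $x_i=Z_i\zeta_i$ for $i\in J$. The inequalities with $i\in J\setminus\{p\}$ say that $\sum_{l\in J}B_{il}\zeta_l=0$. They are equivalent to $\zeta_l=v_l\zeta_p$ for all $l\in J$. The $p$th inequality then becomes

$$\langle\phi_h(\zeta_p),\xi-\zeta_p\rangle\ge0,\quad\forall\xi\in\mathbb B.$$

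Taking $\xi=Q\zeta_p$ shows that this holds exactly when $h(\zeta_p)=0$. Hence the system has exactly one solution.

One value of $h$ suffices to evaluate $g$, and $\zeta_p=Z_p^*x_p/\|d_p\|^2$ is a bounded linear function of the solution. A method that found the solution for every $h$ would therefore contradict Lemma 3.8. □

## 4. Some Applications

We first consider networks of inverse-strongly monotone mappings, with $H_i=H$ for all $i$. Let $W=(w_{ij})$ be an irreducible stochastic matrix with zero diagonal. Let $\pi$ be its positive stationary distribution, so that $\pi W=\pi$. Whenever $w_{ij}>0$, let $A_{ij}:E_j\to H$ be $\alpha_{ij}$-inverse-strongly monotone and let $\lambda_{ij}>0$. Put

$$F_i(\mathbf x)=x_i-\sum_jw_{ij}(x_j-\lambda_{ij}A_{ij}x_j),\qquad\rho_{ij}=1-\frac{\lambda_{ij}}{2\alpha_{ij}}.\tag{4.1}$$

All sums run over the pairs with $w_{ij}>0$. Consider the condition

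$$\sum_{i,j}\pi_iw_{ij}\rho_{ij}(t_i-t_j)^2\ge0,\quad\forall t\in\mathbb R^N.\tag{4.2}$$

**Theorem 4.1.** (i) *If (4.2) holds, then (4.1) satisfies (L), (P1), and (P2), so Theorem 3.4 applies.*

(ii) *If (4.2) fails, there are nonempty, closed, convex sets $E_i\subset\ell^2$, not necessarily equal, such that every method evaluating the $A_{ij}$ fails on some uniquely solvable system (4.1) with the given $W$, $\lambda_{ij}$, and $\alpha_{ij}$.*

*Proof.* (i) Condition (1.1) is equivalent to the nonexpansiveness of $I-2\alpha A$. This gives (L). Moreover,

$$I-\lambda_{ij}A_{ij}=\rho_{ij}I+(1-\rho_{ij})(I-2\alpha_{ij}A_{ij}).$$

With $\mathbf d=\mathbf x-\mathbf y$, it follows that

$$[\mathbf x,\mathbf y]_i\ge\|d_i\|^2-\sum_jw_{ij}\big(\rho_{ij}\langle d_i,d_j\rangle+(1-\rho_{ij})\|d_i\|\|d_j\|\big).$$

Since $\pi W=\pi$, we obtain

$$2\sum_i\pi_i[\mathbf x,\mathbf y]_i\ge\sum_{i,j}\pi_iw_{ij}\rho_{ij}\|d_i-d_j\|^2+\sum_{i,j}\pi_iw_{ij}(1-\rho_{ij})(\|d_i\|-\|d_j\|)^2.$$

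The first sum on the right is nonnegative, by (4.2) applied to each coordinate. The second is nonnegative because $\rho_{ij}<1$. This proves (P1). If $d_1=0$, irreducibility makes the second sum a positive definite quadratic form in $\|d_2\|,\dots,\|d_N\|$. This proves (P2).

(ii) Let $t$ violate (4.2). Identify $\mathbb R^2$ with $\mathbb C$, and put $\zeta_i=\exp(\mathrm i st_i)$. Let $A_{ij}$ be multiplication by $(1-\vartheta\zeta_i\bar\zeta_j)/(2\alpha_{ij})$. Then

$$c_{ij}:=\langle\zeta_j-\lambda_{ij}A_{ij}\zeta_j,\zeta_i\rangle=\rho_{ij}\cos(s(t_i-t_j))+(1-\rho_{ij})\vartheta.$$

For $\vartheta=1$ and small $s>0$, all $c_{ij}$ are positive and

$$\sum_{i,j}\pi_iw_{ij}\log c_{ij}=-\frac{s^2}2\sum_{i,j}\pi_iw_{ij}\rho_{ij}(t_i-t_j)^2+O(s^4)>0.$$

Fix such an $s$, and then fix $\vartheta\in(0,1)$ for which the $c_{ij}$ and the sum on the left remain positive.

Let $r>0$ be a Perron vector of $(w_{ij}c_{ij})$, with eigenvalue $\varrho$. Concavity of the logarithm gives

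$$\log\varrho+\log r_i\ge\sum_jw_{ij}(\log c_{ij}+\log r_j).$$

Averaging with respect to $\pi$ yields $\varrho>1$. The linear operator $T$ defined by (4.1) has identity diagonal blocks. For $d_i=r_i\zeta_i$, it satisfies $\langle(T\mathbf d)_i,d_i\rangle=(1-\varrho)r_i^2<0$. Hence Theorem 3.9 applies.

Since $T_{pj}\ne0$, we have $w_{pj}>0$. Adding $g$ to $F_p$ amounts to adding $g/(w_{pj}\lambda_{pj})$ to $A_{pj}$. Because $\|I-2\alpha_{pj}A_{pj}\|=\vartheta<1$, the new mapping is still $\alpha_{pj}$-inverse-strongly monotone when $\varepsilon$ is small. □

Taking $N=3$, $E_i=E$, and $w_{12}=w_{23}=w_{31}=1$, we return to problem (1.2). In this case $\psi$ is explicit:

$$\psi(u)=(u,y,z),\qquad z=P_E(u-\tau Cu),\qquad y=P_E(z-\mu Bz).\tag{4.3}$$

**Corollary 4.2.** *Let $A,B,C:E\to H$ be inverse-strongly monotone with constants $\alpha,\beta,\gamma$, and let $\lambda,\mu,\tau>0$. Put $\rho_1=1-\lambda/(2\alpha)$, $\rho_2=1-\mu/(2\beta)$, and $\rho_3=1-\tau/(2\gamma)$. Suppose that*

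$$\rho_1+\rho_2+\rho_3\ge0,\qquad\rho_1\rho_2+\rho_2\rho_3+\rho_3\rho_1\ge0.$$

*Let $S$, $f$, $\sigma$, and the control sequences be as in Theorem 3.4, with $F(S)\cap\Upsilon\ne\emptyset$. Then (3.7), with (4.3) in place of $\psi_n$, converges strongly to $\bar u=P_{F(S)\cap\Upsilon}f(\bar u)$, and $\psi(\bar u)$ solves (1.2).*

*Proof.* The two inequalities say that the form $\sum\rho_is_i^2$ has nonnegative trace and determinant on the plane $s_1+s_2+s_3=0$. This is (4.2). □

The hypotheses of [3] correspond to $\rho_1,\rho_2,\rho_3>0$. For those data we obtain the same limit as (1.3), although our scheme uses an additional extragradient step.

The systems in Theorem 4.1(i) become monotone after the blocks are weighted. Our last example shows that Theorem 3.4 does not depend on such a reformulation.

**Example 4.3.** Let $E_1,E_2,E_3$ be nonempty closed intervals, and put

$$F_i(\mathbf x)=x_i+3x_{i+1}+\tfrac14x_{i+2},$$

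with indices taken modulo $3$. The principal minors of this matrix are $1$, $1/4$, and $1649/64$. By Lemma 2.5 and compactness, $\max_i[\mathbf x,\mathbf y]_i\ge m|\mathbf x-\mathbf y|^2$ for some $m>0$. Thus (P1) and (P2) hold, and they persist under sufficiently small Lipschitz perturbations.

The matrix has eigenvalues with real part $-5/8$, so it is not monotone in any inner product on $\mathbb R^3$. No positive diagonal scaling makes it diagonally dominant, and each inequality involves all three unknowns.

To obtain an infinite-dimensional example, replace $H_1$ by $\mathbb R\times\ell^2$, and let $F_1$ act on the new factor by any Lipschitz monotone mapping. Conditions (L), (P1), and (P2) still hold, so Theorem 3.4 applies.
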